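# Deep Trouble Past the Peak: Ensembles and Infinite Width in Multilayer Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random features regression with one hidden layer, averaging over initializations does the same job as widening. Past the interpolation threshold the bias is flat, and an infinite ridgeless ensemble reproduces the infinitely wide model. We ask whether this survives further hidden layers, and whether another way of training the members can restore it. We take frozen Gaussian layers with a centered Lipschitz activation, Gaussian inputs and noisy linear labels, with dimension, sample size and widths growing proportionally. With two or more layers of equal width, the bias has no plateau. At high noise, the error of the infinite ensemble even rises with the width. We then let each readout be trained by any continuous spectral filter that does not depend on the dimension, and find how closely $K$ members can approach the infinitely wide model or the Bayes predictor. At every depth, and for all but countably many values of the last width ratio, the optimal squared distance is of order $1/K$, $(\log K)/K$ or $K^{-\alpha}$. The exponent $\alpha\in(0,1)$ is a harmonic measure in an explicit planar domain. If the sample size is at most the dimension, the rate $1/K$ towards the wide model holds exactly above the interpolation threshold for one layer. For deeper networks it fails on a whole range of overparametrized widths.

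## 1 Introduction

Overparametrized networks keep improving as they widen, long after they fit their training set. Geiger et al. [2] traced this improvement to the decay of the fluctuations caused by random initialization. On this account, averaging many independently initialized networks should be a substitute for width.

D'Ascoli, Refinetti, Biroli and Krzakala [1] made this quantitative for random features (RF) regression with $P$ neurons and $N$ samples. At vanishing ridge, they found that the bias is constant for $P>N$, where an infinite ensemble performs like the infinitely wide model. For $P<N$, the ensemble is held back by an implicit ridge. They then looked for the plateau in five-layer networks. Close to the lazy regime the ensemble error was roughly flat. Further from it the error rose with the width, which they tentatively ascribed to feature learning.

Their theory has one hidden layer and their experiment has several. This suggests a question: *can an ensemble of deep RF models stand in for an infinitely wide one, and how many members does it take?*

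**Contributions.** In the proportional limit described in Section 2, we prove the following.

- An infinite ensemble of deep ridge-trained RF models performs linear ridge regression with an explicit ridge. For depth at least two, this ridge keeps changing past the threshold. The bias has no plateau, and the ensemble error can rise with the width although all hidden layers are frozen.
- The gap can be closed by replacing ridge regression with other spectral filters. We find the optimal rate in the ensemble size, with upper and lower bounds that match up to constants, for all but countably many values of the last width ratio. In particular, ensembles with an arbitrarily small width ratio can approach the Bayes error.
- The familiar $1/K$ law has a threshold of its own. Take $N$ at most the input dimension and aim at the wide model. For one layer, this threshold is $P=N$. For two layers of equal width it moves into the overparametrized regime, and we compute it.

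**Related work.** For one hidden layer, the test error was computed in [3], and ensembles were analysed further in [4, 5, 8]. Jacot et al. [6] identified the implicit ridge. Dern et al. [7] argue that infinite overparametrized ensembles equal the wide model whenever the features are i.i.d. The last-layer features of a deep network are not independent, since they share the earlier layers.

The closest results on undoing the implicit ridge concern sketching. A smaller positive ridge suffices above the effective dimension [11], and a negative ridge extends this range up to a limit found in [9]; see also [10]. In our notation, that limit is the leftmost point of the domain $\Lambda$ for one layer. Theorem 2 describes what is possible beyond it. Signed combinations over sketch sizes are used in [12] to cancel finitely many orders of the bias.

The spectra of deep RF matrices were found by Fan and Wang [13]. Deterministic equivalents and single-model errors appear in [14, 15], and the renormalization of a ridge through successive layers is developed in [16]. Theorem 1 applies these ideas to the mean predictor, with a leave-one-out argument in the style of [17]. The main novelty is Theorem 2. Its proof uses Biane's conformal description of subordination [18], and an operator related to the kernels of [18, 19]. Harmonic measure is a classical source of exponents in the stability of analytic continuation [20].

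## 2 Model

The training inputs $X_1,\dots,X_N$ and the test input $x$ are independent $\mathcal N(0,I_D)$ vectors. The labels are
$$y_i=\langle\beta,X_i\rangle+\epsilon_i,\qquad |\beta|=F>0,$$
with independent noise $\epsilon_i\sim\mathcal N(0,\tau^2)$, $\tau>0$. A network has $L\ge1$ frozen layers,
$$u_0(x)=\frac{x}{\sqrt D},\qquad u_\ell(x)=\frac{\sigma(\Theta_\ell\,u_{\ell-1}(x))}{\sqrt{P_\ell}}\in\mathbb R^{P_\ell},$$
where the matrices $\Theta_\ell$ have independent $\mathcal N(0,1)$ entries. The activation $\sigma$ is Lipschitz. For $g\sim\mathcal N(0,1)$, we assume
$$\mathbb E\sigma(g)=0,\qquad \mathbb E\sigma(g)^2=1,\qquad \mu_1:=\mathbb E\,g\sigma(g),\qquad 0<\mu_1^2<1 .$$
Put $\mu_\star^2=1-\mu_1^2$ and $b=\mu_\star^2/\mu_1^2$. The centered and rescaled ReLU has $b=1-2/\pi$. We let $D\to\infty$ with
$$N/D\to\gamma\in(0,\infty),\qquad N/P_\ell\to c_\ell\in(0,\infty).$$

**Training rules.** Let $G_\ell$ be the $N\times N$ matrix with entries $u_\ell(X_i)\cdot u_\ell(X_j)$, and let $k_\ell(x)$ be the vector with entries $u_\ell(X_i)\cdot u_\ell(x)$. A *filter* is a continuous function $h:[0,\infty)\to\mathbb R$ of at most polynomial growth, not depending on $D$. It defines the predictor
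$$f_h(x)=k_L(x)^\top h(G_L)\,y .$$
Ridge regression of the readout corresponds to $h_\lambda(s)=1/(s+\lambda)$. For $L=1$ this is the model of [1], up to a rescaling of $\lambda$. Gradient descent from zero, with prescribed step sizes and momenta, gives polynomial filters. *Ridgeless* means that $\lambda\downarrow0$ after $D\to\infty$.

**Two targets.** We write $\|f\|^2=\mathbb E f(x)^2$, averaged over all the randomness. The test error is $\mathcal R(f)=\|f-\langle\beta,\cdot\rangle\|^2$. Linear ridge regression is denoted by
$$f^{(r)}(x)=k_0(x)^\top(G_0+r)^{-1}y,\qquad r>0 .$$
Two values of $r$ matter:
$$r_\infty=\mu_1^{-2L}-1,\qquad r_B=\tau^2/F^2 .$$
The ridgeless, infinitely wide network is asymptotically $f^{(r_\infty)}$, by the usual linearization of its kernel ([21] and Appendix A.3). The predictor $f^{(r_B)}$ is the Bayes predictor for the prior $\beta\sim\mathcal N(0,F^2I/D)$.

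Every squared norm below is a rotation-invariant quadratic function of $\beta$, so it is unchanged if $\beta$ is drawn from this prior. We do so in the proofs. In particular, our predictors satisfy
$$\mathcal R(f)=\mathcal R(f^{(r_B)})+\|f-f^{(r_B)}\|^2. \tag{1}$$

## 3 Analytical results

**Splitting the error.** Let $\bar f_h=\mathbb E_\Theta f_h$ be the infinite ensemble, and let $V(h)=\|f_h-\bar f_h\|^2$. Let $f_{\rm ens}$ be the average of $K$ independent networks trained on the same data with filters $h_1,\dots,h_K$. Fixed weights of either sign can be absorbed into the filters. With $\bar h=K^{-1}\sum_kh_k$,
$$\|f_{\rm ens}-f^{(r)}\|^2=\|\bar f_{\bar h}-f^{(r)}\|^2+\frac1{K^2}\sum_{k=1}^KV(h_k). \tag{2}$$

**Ridge ensembles.** Let $\nu_0$ be the limiting spectral law of $G_0$. This is the Marchenko–Pastur law, with density $\sqrt{(t_+-t)(t-t_-)}/(2\pi\gamma t)$ on
$$I=[t_-,t_+],\qquad t_\pm=(1\pm\sqrt\gamma)^2,$$
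and with an atom at $0$ if $\gamma>1$.

**Theorem 1.** *Fix $\lambda>0$. For $r>0$, set $m_0=\int\frac{d\nu_0(t)}{t+r}$, $d_0=1-rm_0$, and*
$$d_\ell=d_{\ell-1}+b\,m_{\ell-1},\qquad m_\ell=\frac{m_{\ell-1}}{\mu_1^2(1-c_\ell d_\ell)}\qquad(1\le\ell\le L). \tag{3}$$
*Exactly one $r>0$ satisfies $c_\ell d_\ell<1$ for all $\ell$ and $1-d_L=\lambda m_L$. For this $r$,*
$$\|\bar f_{h_\lambda}-f^{(r)}\|\to0 .$$
*The effective ridge $r$ is continuous and strictly increasing in $\lambda$, and strictly increasing in each $c_\ell$. Moreover,*
$$0<r-\big((1+\lambda)\mu_1^{-2L}-1\big)\le\sum_{\ell=1}^Lc_\ell\,\mu_1^{-2\ell}. \tag{4}$$

**A domain attached to the network.** Given $\nu_{\ell-1}$, let $\rho_\ell$ be the law of $\mu_1^2s+\mu_\star^2$ for $s\sim\nu_{\ell-1}$. For $w\in\mathbb C$, put
$$A_\ell(w)=c_\ell\int\frac{t^2\,d\rho_\ell(t)}{|w-t|^2},\qquad S_\ell(w)=w+c_\ell\,w\int\frac{t\,d\rho_\ell(t)}{w-t}.$$
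The limiting spectral law $\nu_\ell$ of $G_\ell$ is determined by
$$\int\frac{s\,d\nu_\ell(s)}{S_\ell(w)-s}=\int\frac{t\,d\rho_\ell(t)}{w-t}\qquad\text{for large }w. \tag{5}$$
Starting from $z_0\in\mathbb C$, iterate
$$w_\ell=\mu_1^2z_{\ell-1}+\mu_\star^2,\qquad z_\ell=S_\ell(w_\ell).$$
Let $\Omega$ be the set of $z_0$ for which $A_\ell(w_\ell)<1$ at every layer, and let $\Lambda=\mathbb C\setminus\overline\Omega$.

We call the widths *regular* if $\nabla A_L\neq0$ on $\{A_L=1\}$. Appendix B.1 proves three facts.

- Given the other ratios, all but countably many values of $c_L$ are regular.
- For regular widths, $\Lambda$ is a finite union of Jordan domains with analytic boundaries. One of them, denoted $\Lambda_0$, contains $I$.
- If $\gamma,c_1,\dots,c_{L-1}\le1$, then every $c_L$ is regular and $\Lambda=\Lambda_0$.

**Main result.** The best that $K$ members can do is
$$\Delta_K(r)=\inf_{h_1,\dots,h_K}\ \limsup_{D\to\infty}\ \|f_{\rm ens}-f^{(r)}\|^2 .$$

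**Theorem 2.** *Assume that the widths are regular, and fix $r>0$. For $K\ge2$, with constants independent of $K$,*
$$\Delta_K(r)\asymp\begin{cases}1/K&\text{if }-r\notin\overline{\Lambda_0},\\ (\log K)/K&\text{if }-r\in\partial\Lambda_0,\\ K^{-\alpha}&\text{if }-r\in\Lambda_0.\end{cases}$$
*Here $\alpha\in(0,1)$ is the value at $-r$ of the harmonic function on $\Lambda_0\setminus I$ that equals $0$ on $I$ and $1$ on $\partial\Lambda_0$.*

*The lower bounds also hold with $\liminf$ in place of $\limsup$. The upper bounds are attained by one filter shared by all members. It can be chosen to be a polynomial of degree $O(\log K)$, or a signed combination of ridge filters with positive ridges.*

The proof has three steps.

1. *Averaging over the layers* (Appendix A). Integrating out one layer turns a ridge predictor into a ridge predictor on the previous layer.
2. *From filters to analytic functions* (Appendix B). The mean predictor of any filter is described by a function analytic in $\Lambda$. The variance $V(h)$ is comparable to the squared $L^2$ norm of this function on $\partial\Lambda$.
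3. *An extremal problem* (Appendix C). One must approximate $1/(t+r)$ on $I$ while staying small on $\partial\Lambda$. A conformal map onto an ellipse makes this problem diagonal.

## 4 Analysis of the bias past the threshold

As in [1], the bias is $\mathcal E_{\rm Bias}=\mathbb E_x\big(\langle\beta,x\rangle-\mathbb E_{X,\Theta,\epsilon}f(x)\big)^2$.

**Corollary 1.** *Let all layers have the same width $P$, with $N/P\to c\le1$. Let $r(c)$ be the limit of the effective ridge as $\lambda\downarrow0$. With $r=r(c)$, the ridgeless limits of the bias and of the error of the infinite ensemble are*
$$\mathcal E_{\rm Bias}=F^2\Big(1-\gamma\int\frac{t\,d\nu_0}{t+r}\Big)^2,\qquad \mathcal R_\infty=\mathcal R_{\rm Bayes}+\gamma F^2\int\Big(\frac{r-r_B}{t+r}\Big)^2\frac{t\,d\nu_0}{t+r_B}, \tag{6}$$
*where $\mathcal R_{\rm Bayes}=\lim\mathcal R(f^{(r_B)})$.*

*For $L=1$, $r(c)=r_\infty$, and both quantities are constant. For $L\ge2$, $r(c)$ decreases strictly to $r_\infty$ as $P/N\to\infty$, and the bias is strictly decreasing in $P/N$. If in addition $r_B>r_\infty$, then $\mathcal R_\infty$ is strictly increasing for large $P/N$. If $r_B\ge r(1)$, it is strictly increasing on all of $P/N\ge1$.*

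For two ReLU layers and $N=D$, the effective ridge falls from about $1.37$ at $P=N$ to about $0.86$ at infinite width. The bias falls from about $0.45F^2$ to about $0.35F^2$.

**Intuition.** Averaging over an overparametrized last layer gives interpolation with the kernel of that layer. The nonlinear part of the activation adds a multiple of the identity to this kernel, so the preceding layer is effectively trained with ridge $b>0$. A layer of finite width always increases a positive ridge. Only the ridge zero passes through an overparametrized layer unchanged, and only the last layer receives it.

A rising ensemble curve is therefore not, by itself, evidence of feature learning. We do not claim that this mechanism explains the experiment of [1], in which all layers are trained.

## 5 On what an ensemble can reach

**Ensembling vs. infinite width.** For $L\ge2$, ensembles with a common positive ridge stay at a positive distance from $f^{(r_\infty)}$, however large $K$ is. Other filters close the gap, at the following rates.

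**Corollary 2.** *Let $\gamma\le1$, and let all layers have the same ratio $c$.*

*(a) For $L=1$, $\Delta_K(r_\infty)$ is of order $1/K$ if $c<1$, of order $(\log K)/K$ if $c=1$, and of order $K^{-\alpha}$ if $c>1$. At $c=1$, the best common positive ridge only achieves order $K^{-2/3}$.*

*(b) For each $L\ge2$, there is $c_\star<1$ such that $\Delta_K(r_\infty)\asymp K^{-\alpha}$, with $\alpha<1$, whenever $c_\star<c\le1$.*

*(c) For $L=2$ and $c\le1$, the three rates of Theorem 2 hold for $c<c_\star$, $c=c_\star$ and $c>c_\star$ respectively. Here $c_\star$ is the unique root in $(0,1)$ of*
$$\frac{c}{(1-cd)^2}\left[(1-cd^2)^2+c^2d^2\Big(d(1-d)-\frac{(1-cd)(d-e)}{1-ce}\Big)\right]=1, \tag{7}$$
*with $d=\int\frac{t+b}{t+r_\infty}\,d\nu_0$ and $e=\int\big(\frac{t+b}{t+r_\infty}\big)^2d\nu_0$.*

For two ReLU layers and $N=D$, (7) places this second threshold at $P\approx1.58\,N$.

**Ensembling vs. the Bayes predictor.** By (1), $\Delta_K(r_B)$ is the smallest excess test error of $K$ members. It tends to zero at all regular widths, so the error floor of narrow ridge ensembles comes from the training rule. The exponent also degrades slowly as the members narrow. As $c_L\to\infty$ with the other ratios fixed,
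$$\alpha=\frac{2\,\operatorname{arccosh}\frac{1+\gamma+r}{2\sqrt\gamma}}{\log c_L+O(1)} . \tag{8}$$

**The price in variance.** It was observed in [1] that good ensembles are made of under-regularized members. When $-r\in\Lambda_0$, Theorem 2 gives a quantitative counterpart. If $B=\lim\|\bar f_h-f^{(r)}\|^2$ is small, then $B>0$ and
$$\liminf_{D\to\infty}V(h)\gtrsim B^{-(1-\alpha)/\alpha}. \tag{9}$$
As the infinite ensemble approaches its target, the test error of each member must diverge.

**Scope.** The limit $D\to\infty$ is taken at fixed $K$. Filters may depend on $K$ and on all the parameters of the model, but not on $D$. The lower bounds do not cover non-spectral rules or joint training of the members. Irregular widths are not treated.

## A Averaging over the layers

### A.1 Preliminary estimates

We write $Y\prec a$ if every $L^p$ norm of $Y$, $p<\infty$, is $O(a)$ as $D\to\infty$. Under the Gaussian prior,
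$$\Sigma:=\mathbb E[yy^\top\mid X]=F^2(G_0+r_B).$$

For vectors $u,u'$, put $\delta=\big||u|-1\big|+\big||u'|-1\big|+|u\cdot u'|$. Let $\theta$ be a standard Gaussian vector, and let $\tilde\sigma(z)=\sigma(z)-\mu_1z$. Then
$$\begin{aligned}
|\mathbb E\,\sigma(\theta\cdot u)\sigma(\theta\cdot u')-\mu_1^2\,u\cdot u'|+|\mathbb E\,\tilde\sigma(\theta\cdot u)\tilde\sigma(\theta\cdot u')|&\le C\delta^2,\\
|\mathbb E\,\sigma(\theta\cdot u)^2-1|&\le C(\delta+\delta^2).
\end{aligned} \tag{10}$$
For $\delta>1/2$, this follows from the linear growth of $\sigma$. For $\delta\le1/2$, let $a_j(\varrho)$ be the normalized Hermite coefficients of $z\mapsto\sigma(\varrho z)$. The map $\varrho\mapsto(a_j(\varrho))_j$ is Lipschitz into $\ell^2$, which gives the second line. Also $a_0(1)=0$ and $a_1(1)=\mu_1$. By Mehler's formula, the first expectation is
$$\sum_ja_j(|u|)\,a_j(|u'|)\Big(\frac{u\cdot u'}{|u||u'|}\Big)^j .$$
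The term $j=1$ is $\mu_1^2u\cdot u'+O(\delta^2)$, and the other terms sum to $O(\delta^2)$. The same argument applies to $\tilde\sigma$, with $0$ in place of $\mu_1$.

**Lemma 1.** *Let $\delta_\ell$ be the value of $\delta$ for $u_\ell(x),u_\ell(x')$, where $x,x'$ are independent inputs. For $0\le\ell\le L$,*
$$\delta_\ell\prec D^{-1/2},\qquad\|G_\ell\|_{\rm op}\prec1,\qquad\|\mathbb E_xu_\ell u_\ell^\top\|_{\rm op}\prec D^{-1}.$$

*Proof.* The case $\ell=0$ is standard. Given the earlier layers, $|u_\ell(x)|^2$ and $u_\ell(x)\cdot u_\ell(x')$ are averages of $P_\ell$ i.i.d. terms. Their means are controlled by (10), and their fluctuations by the Marcinkiewicz–Zygmund inequality. This proves the first bound by induction.

Let $\theta_j$ be the rows of $\Theta_\ell$, and let $z_j=(\sigma(\theta_j\cdot u_{\ell-1}(X_i)))_{i\le N}$, so that $G_\ell=P_\ell^{-1}\sum_jz_jz_j^\top$. The vector $z_j$ is a $C\|G_{\ell-1}\|_{\rm op}^{1/2}$-Lipschitz function of $\theta_j$. Its conditional mean has squared norm at most $C\sum_i(|u_{\ell-1}(X_i)|-1)^2\prec1$. By Gaussian concentration, the conditional sub-Gaussian norm of $v\cdot z_j$ is at most $M|v|$ for all $v$, with $M\prec1$. The net argument for independent sub-Gaussian vectors [22, Ch. 4] bounds the conditional $p$-th moment of $\|G_\ell\|_{\rm op}$ by $C_pM^{2p}$.

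Finally, Jensen's inequality gives $\|\mathbb E_xu_\ell u_\ell^\top\|_{\rm op}\le\mathbb E_X\|G_\ell\|_{\rm op}/N$. ∎

It follows that
$$|k_\ell(x)|\prec1,\qquad\mathbb E_xk_\ell k_\ell^\top\preceq\|\mathbb E_xu_\ell u_\ell^\top\|_{\rm op}\,G_\ell . \tag{11}$$

### A.2 Integrating out one layer

**Lemma 2.** *The spectral law of $G_\ell$ converges weakly in probability to a law $\nu_\ell$ of mean one. For $\lambda>0$, let $\kappa$ be the unique positive root of*
$$1-\frac\lambda\kappa=c_\ell\int\frac{t\,d\rho_\ell}{t+\kappa}, \tag{12}$$
*and put $\lambda'=b+\kappa/\mu_1^2$. Then*
$$\int\frac{s\,d\nu_\ell}{s+\lambda}=\int\frac{t\,d\rho_\ell}{t+\kappa}, \tag{13}$$
$$\mathbb E\,\Big|\mathbb E_{\Theta_\ell}\big[(G_\ell+\lambda)^{-1}k_\ell(x)\big]-(G_{\ell-1}+\lambda')^{-1}k_{\ell-1}(x)\Big|^2\to0. \tag{14}$$

*Proof.* We use induction on $\ell$. Write $\mathbb E'=\mathbb E_{\Theta_\ell}$, $P=P_\ell$, $\varphi(x)=\sigma(\theta_1\cdot u_{\ell-1}(x))$ and
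$$H=\mathbb E'z_1z_1^\top,\qquad H_0=\mu_1^2G_{\ell-1}+\mu_\star^2 .$$
By (10) and Lemma 1,
$$\|H-H_0\|_F\prec1,\qquad\big|\mathbb E'[z_1\varphi(x)]-\mu_1^2k_{\ell-1}(x)\big|\prec D^{-1/2}. \tag{15}$$
In particular, the spectral law of $H$ tends to $\rho_\ell$.

Let $Q=(G_\ell+\lambda)^{-1}$, and let $Q_-$ be the same matrix with neuron 1 removed. Put
$$\bar Q=\mathbb E'Q_-,\qquad\xi=z_1^\top Q_-z_1/P,\qquad\bar\xi=\mathbb E'\xi=\operatorname{tr}(H\bar Q)/P .$$
The Gaussian Poincaré inequality bounds the variance of $\xi$ over $\theta_1$ by $C\|G_{\ell-1}\|_{\rm op}\operatorname{tr}H/(\lambda P)^2$. Removing another neuron changes $\operatorname{tr}(HQ_-)/P$ by at most $\|H\|_{\rm op}/(\lambda P)$. With the Efron–Stein inequality, these bounds give $\operatorname{Var}'\xi\prec D^{-1}$.

By Sherman–Morrison, $Qz_1=Q_-z_1/(1+\xi)$. Hence, for every square-integrable scalar $Y=Y(\theta_1)$,
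$$\Big|\mathbb E'[Qz_1Y]-\frac{\bar Q\,\mathbb E'[z_1Y]}{1+\bar\xi}\Big|\le\eta\,(\mathbb E'Y^2)^{1/2},\qquad\eta\prec D^{-1/4}, \tag{16}$$
where $\eta$ does not depend on $Y$. To see this, pair with a unit vector $v$ and apply Hölder's inequality. The conditional $L^4$ norm of $v^\top Q_-z_1$ is at most $CM/\lambda$. That of $(1+\xi)^{-1}-(1+\bar\xi)^{-1}$ is at most $(\operatorname{Var}'\xi)^{1/4}$.

Apply (16) with $Y=z_1\cdot v$ in the identity $\mathrm{Id}=\mathbb E'[Qz_1z_1^\top]+\lambda\mathbb E'Q$. Since $\|\mathbb E'Q-\bar Q\|_{\rm op}\le\|H\|_{\rm op}/(\lambda^2P)$, we obtain
$$\Big\|\frac{\bar Q}{1+\bar\xi}-(H+\kappa_D)^{-1}\Big\|_{\rm op}\prec D^{-1/4},\qquad\kappa_D=\lambda(1+\bar\xi)\ge\lambda. \tag{17}$$
Multiplying by $H/P$ and taking the trace gives
$$1-\lambda/\kappa_D=P^{-1}\operatorname{tr}H(H+\kappa_D)^{-1}+o(1)$$
in probability. The left side of (12) increases in $\kappa$ and the right side decreases, so $\kappa_D\to\kappa$ in probability.

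By (16) and (17), $N^{-1}\mathbb E'\operatorname{tr}(QG_\ell)$ tends to the right side of (13). The conditional variance of $N^{-1}\operatorname{tr}(QG_\ell)$ is $O(1/D)$, again by Efron–Stein. Thus the Stieltjes transforms converge on the negative axis. Together with Lemma 1, this gives the existence of $\nu_\ell$, its mean, and (13).

By exchangeability, $\mathbb E'[Qk_\ell(x)]=\mathbb E'[Qz_1\varphi(x)]$. By (15)–(17), this equals $\mu_1^2(H+\kappa)^{-1}k_{\ell-1}(x)$ up to an error that vanishes in $L^2$. The matrix $E=(H+\kappa)^{-1}-(H_0+\kappa)^{-1}$ does not depend on $x$ and has $\|E\|_F\prec1$. So $\mathbb E_x|Ek_{\ell-1}(x)|^2\prec D^{-1}$ by (11). Since $\mu_1^2(H_0+\kappa)^{-1}=(G_{\ell-1}+\lambda')^{-1}$, (14) follows. ∎

### A.3 Proof of Theorem 1

Put $\lambda_L=\lambda$. Let $\kappa_\ell$ solve (12) for the ridge $\lambda_\ell$, and set $\lambda_{\ell-1}=b+\kappa_\ell/\mu_1^2$. Finally let $r=\lambda_0$, which is continuous in $\lambda$. By (14) and Jensen's inequality,
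$$\mathbb E_\Theta\big[(G_L+\lambda)^{-1}k_L(x)\big]-(G_0+r)^{-1}k_0(x)\to0\quad\text{in }L^2 .$$
The norm of this vector and $\|\Sigma\|_{\rm op}$ are both $\prec1$. Therefore $\|\bar f_{h_\lambda}-f^{(r)}\|\to0$.

Let $m_\ell=\int d\nu_\ell/(s+\lambda_\ell)$ and $d_\ell=1-\lambda_\ell m_\ell$. Equations (12) and (13) give
$$d_\ell=\int\frac{s+b}{s+\lambda_{\ell-1}}\,d\nu_{\ell-1},\qquad1-d_\ell=\frac{\kappa_\ell\,m_{\ell-1}}{\mu_1^2},\qquad\lambda_\ell=\kappa_\ell(1-c_\ell d_\ell).$$
These imply (3) and the two conditions of the theorem.

Start from any solution of those conditions, and increase $r$, decrease some of the $c_\ell$, or both. By induction in (3), the conditions $c_\ell d_\ell<1$ persist, $d_L$ does not increase, and $m_L$ strictly decreases. So $(1-d_L)/m_L$ strictly increases. This proves uniqueness and both monotonicity statements. Finally, (4) follows from
$$1+\lambda_{\ell-1}=\frac{1+\kappa_\ell}{\mu_1^2},\qquad0<\kappa_\ell-\lambda_\ell=c_\ell\int\frac{\kappa_\ell\,t}{t+\kappa_\ell}\,d\rho_\ell\le c_\ell .\qquad∎$$

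At infinite width, the inner products of each layer equal the expectations in (10). Iterating (10) gives $G_L=\mu_1^{2L}G_0+1-\mu_1^{2L}$ and $k_L=\mu_1^{2L}k_0$, with errors as in (15). The last step of Lemma 2 then shows that the wide predictor is asymptotically $f^{(r)}$ with $r=(1+\lambda)\mu_1^{-2L}-1$. This justifies the value of $r_\infty$.

## B General filters

### B.1 The domain

Call a compactly supported measure $\rho$ *thick* if $\int(a-t)^{-2}d\rho(t)=\infty$ for every $a$ in its support. The law $\nu_0$ is thick. Let $\Omega_\ell=\{A_\ell<1\}$.

**Lemma 3.** *The map $S_\ell$ is a conformal bijection from $\Omega_\ell$ onto $\mathbb C\setminus J_\ell$, where $J_\ell=S_\ell(\partial\Omega_\ell)\subset[0,\infty)$. The law $\nu_\ell$ is thick, and $J_\ell\subset\operatorname{supp}\nu_\ell\subset J_\ell\cup\{0\}$.*

*Proof.* We drop the index $\ell$. By induction, $\rho$ is thick. By Fatou's lemma, $A$ is then continuous with values in $(0,\infty]$, and $\overline{\{A<1\}}$ avoids $\operatorname{supp}\rho$. We have
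$$S(w)-S(w')=(w-w')\Big(1-c\int\frac{t^2\,d\rho}{(w-t)(w'-t)}\Big),\qquad\operatorname{Im}S(w)=(1-A(w))\operatorname{Im}w. \tag{18}$$
So $J$ is a compact subset of $\mathbb R$. By Cauchy–Schwarz, $S(w)\ne S(w')$ whenever $w\neq w'$, $A(w)<1$ and $A(w')\le1$. Since $S(w)=w+O(1)$ at infinity, the image of $\{A<1\}$ is both open and closed in the connected set $\mathbb C\setminus J$. This proves bijectivity.

By (12), $A(-\kappa)<1$ and $S(-\kappa)=-\lambda$. Hence $J\subset[0,\infty)$, and (13) continues analytically to (5). The right side of (5) is an analytic function of $z=S(w)$ on $\mathbb C\setminus J$, so $\operatorname{supp}\nu\subset J\cup\{0\}$. Taking imaginary parts gives
$$\int\frac{s\,d\nu(s)}{|z-s|^2}=\frac1{1-A(w)}\int\frac{t\,d\rho(t)}{|w-t|^2}. \tag{19}$$
When $z$ descends vertically to $a\in J$, $A(w)\to1$ and the right side diverges. So $a\in\operatorname{supp}\nu$ and $\int(a-s)^{-2}d\nu=\infty$. The only other possible point of the support is an atom at $0$. ∎

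The function $A_L$ has a nonzero vertical derivative off the real axis, and it decreases with $|\operatorname{Im}w|$. On the real axis, it is strictly convex in each bounded gap of $\operatorname{supp}\rho_L$, and it has no critical point in the two unbounded ones. It therefore has countably many critical points. It is proportional to $c_L$, and $\rho_L$ does not depend on $c_L$. So only countably many values of $c_L$ are irregular.

Suppose that $\operatorname{supp}\rho_\ell$ is an interval. Then $A_\ell$ has no critical point, $\{A_\ell=1\}$ is a single Jordan curve, and $J_\ell$ is an interval. If also $c_\ell\le1$, then (12) forces $\kappa\to0$ as $\lambda\to0$, so $\nu_\ell$ has no atom at $0$ by (13). By induction, if $\gamma,c_1,\dots,c_{L-1}\le1$, the widths are regular and $\{A_L=1\}$ is a single curve.

From now on the widths are regular. Then $\Gamma_L=\{A_L=1\}$ is a finite union of disjoint analytic Jordan curves. Each is symmetric about $\mathbb R$, and $\Omega_L$ is their common exterior. The maps $\omega_\ell=(S_\ell^{-1}-\mu_\star^2)/\mu_1^2$ send $\mathbb C\setminus J_\ell$ injectively into $\mathbb C\setminus\operatorname{supp}\nu_{\ell-1}$. Thus
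$$\Phi(w)=\omega_1\circ\dots\circ\omega_{L-1}\big((w-\mu_\star^2)/\mu_1^2\big)$$
is injective and analytic on $\mathbb C\setminus\operatorname{supp}\rho_L$, which is a neighbourhood of $\overline{\Omega_L}$. It commutes with conjugation, omits $\operatorname{supp}\nu_0$, and equals $\mu_1^{-2L}w+O(1)$ at infinity.

By definition, $\Omega=\Phi(\Omega_L)$. So $\Gamma=\Phi(\Gamma_L)$ is again a finite union of disjoint symmetric analytic Jordan curves. The union of their interiors is $\Lambda$, and it contains $\operatorname{supp}\nu_0$. This proves the three facts of Section 3.

The function $S=S_L\circ\Phi^{-1}$ is analytic near $\overline\Omega$, injective on $\Omega$ and real on $\Gamma$, with a simple pole at infinity. The effective ridge $r$ of $\lambda$ satisfies $-r\in\Omega$ and $S(-r)=-\lambda$.

### B.2 The averaging operator

Orient all curves counterclockwise, and let $\|\cdot\|_\Gamma$ be the norm of $L^2(\Gamma,|d\zeta|)$. For a filter $h$, define
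$$\|h\|_\nu^2=\int s\,h(s)^2\,d\nu_L(s),\qquad v_h=(h\circ S)\,S',\qquad Th(t)=\frac1{2\pi i}\oint_\Gamma\frac{v_h(\zeta)}{\zeta-t}\,d\zeta\quad(t\in\Lambda).$$

We use two classical facts about finite unions of disjoint analytic curves.

- The map from a function on $\Gamma$ to the interior boundary values of its Cauchy integral is bounded on $L^2(\Gamma)$.
- If $U$ is harmonic near $\overline\Omega\cup\{\infty\}$, then $\|\nabla U\|_\Gamma\le C\|U\|_{H^1(\Gamma)}$. After an inversion, this is the $H^1\to L^2$ bound for the Dirichlet-to-Neumann map of a bounded smooth domain [23, Ch. 4].

**Lemma 4.** *The following hold, with constants independent of $h$.*

*(i) $Th_\lambda(t)=1/(t+r)$, where $r$ is the effective ridge of $\lambda$.*

*(ii) $\|v_h\|_\Gamma\asymp\|h\|_\nu$. In particular, $|Th|\le C\|h\|_\nu$ on $\operatorname{supp}\nu_0$.*

*(iii) $T$ is a degree-preserving bijection of the real polynomials, and on them $\|Th\|_\Gamma\asymp\|h\|_\nu$.*

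*Proof.* (i) The integrand $S'(\zeta)/((S(\zeta)+\lambda)(\zeta-t))$ is $O(\zeta^{-2})$ at infinity. Its only pole in $\overline\Omega$ is at $-r$, with residue $-1/(t+r)$. Apply the residue theorem in $\Omega$.

(ii) By (18) and the Cauchy–Riemann equations, along $\Gamma_L$ we have
$$S_L'(w)\,dw=-\operatorname{Im}w\;|\nabla A_L|\,|dw|. \tag{20}$$
Multiply (5) by $p(S_L)S_L'$, where $p$ is a real polynomial. Integrate over a large circle and shrink the contour to $\Gamma_L$. Using (20) and taking real parts,
$$\int s\,p(s)\,d\nu_L=\frac1{2\pi}\oint_{\Gamma_L}p(S_L(w))\,(\operatorname{Im}w)^2\,|\nabla A_L|\int\frac{t\,d\rho_L}{|w-t|^2}\;|dw| .$$
This extends to continuous $p$ by uniform approximation, and we take $p=h^2$. On $\Gamma_L$, the inner integral, $|\nabla A_L|$ and $|\Phi'|$ are bounded above and below. Also $|S_L'|\asymp|\operatorname{Im}w|$ by (20). This proves (ii).

(iii) Let $\mathcal H$ be a real primitive of the polynomial $h$. Write $\mathcal H\circ S=p+R$, where $p$ is a real polynomial and $R$ is analytic near $\overline\Omega$ and vanishes at infinity. Then $v_h=p'+R'$, and Cauchy's formula gives $Th=p'$. Since $S$ has a simple pole at infinity, $p'$ has the degree of $h$. Hence $T$ is a bijection. The first classical fact gives $\|Th\|_\Gamma\le C\|v_h\|_\Gamma$.

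Conversely, $\mathcal H\circ S$ is real on $\Gamma$, so $\operatorname{Im}R=-\operatorname{Im}p$ there. This function vanishes at the real points of each curve, and its tangential derivative is at most $|p'|$ in modulus. So its $H^1(\Gamma)$ norm is at most $C\|p'\|_\Gamma$. Since $|R'|=|\nabla\operatorname{Im}R|$, the second fact gives $\|R'\|_\Gamma\le C\|p'\|_\Gamma$. Thus $\|v_h\|_\Gamma\le C\|Th\|_\Gamma$, and (ii) concludes. ∎

### B.3 Mean and variance

For a bounded continuous function $q$, put $f^{\rm lin}_q(x)=k_0(x)^\top q(G_0)y$. Since $\mathbb E_xk_0k_0^\top=G_0/D$,
$$\|f_q^{\rm lin}\|^2\to\|q\|_I^2:=\gamma F^2\!\int q^2\,t(t+r_B)\,d\nu_0=\frac{F^2}{2\pi}\int_Iq^2\,(t+r_B)\sqrt{(t_+-t)(t-t_-)}\,dt. \tag{21}$$
Below, $Th$ is extended from $\operatorname{supp}\nu_0$ to a bounded continuous function. By (21), the choice of extension does not matter.

**Lemma 5.** *For every filter $h$, $\|\bar f_h-f^{\rm lin}_{Th}\|\to0$ and*
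$$c_L\,\mu_\star^2\tau^2\,\|h\|_\nu^2\le\liminf V(h)\le\limsup V(h)\le C\|h\|_\nu^2 ,$$
*where $C$ does not depend on $h$.*

*Proof. Upper bound.* By (11),
$$V(h)\le\|f_h\|^2\le\mathbb E\Big[\,N\|\Sigma\|_{\rm op}\|\mathbb E_xu_Lu_L^\top\|_{\rm op}\cdot\tfrac1N\operatorname{tr}\big(G_Lh(G_L)^2\big)\Big].$$
The first factor is $\prec1$ and does not involve $h$. By Lemmas 1 and 2, the second tends to $\|h\|_\nu^2$ in $L^2$.

*Mean.* For linear combinations $h'$ of ridge filters, the claim follows from Theorem 1 and Lemma 4(i). Such combinations are dense in $C(\operatorname{supp}\nu_L)$, because a measure annihilating them has zero Stieltjes transform. The bound just proved for $\|f_h\|$, together with (21) and Lemma 4(ii), gives
$$\limsup\|\bar f_h-f_{Th}^{\rm lin}\|\le C\|h-h'\|_\nu .$$
The right side can be made arbitrarily small.

*Lower bound.* Put $P=P_L$ and $P_0=D$. Write $f_h=a\cdot u_L$ with $a=Z^\top h(G_L)y$, where $Z$ has rows $u_L(X_i)$. Let $\langle\cdot,\cdot\rangle_x$ denote the $L^2$ inner product in $x$. Let $\Pi$ be the orthogonal projection onto the span of the coordinates of $x$ and of $u_{L-1}(x)$. With $\psi_j(x)=\tilde\sigma(\theta_j\cdot u_{L-1}(x))$,
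$$(1-\Pi)(f_h-f^{\rm lin}_{Th})=P^{-1/2}\sum_ja_j\,(1-\Pi)\psi_j . \tag{22}$$

The kernel $\mathcal K(x,x')=\mathbb E_{\theta_1}\psi_1(x)\psi_1(x')$ satisfies $\mathbb E\mathcal K^2=O(D^{-2})$, by (10) and Lemma 1. Therefore
$$\mathbb E\langle\psi_1,\psi_2\rangle_x^2=\mathbb E\mathcal K^2=O(D^{-2}),\qquad\mathbb E\langle\psi_1,\Pi\psi_1\rangle_x=\mathbb E\operatorname{tr}(\Pi\mathcal K)\le\sqrt{(D+P_{L-1})\,\mathbb E\mathcal K^2}\to0 .$$
Also $\langle\psi_1,\psi_1\rangle_x\to\mu_\star^2$ in $L^2$. Indeed, $\theta_1\cdot u_{L-1}(x)$ and $\theta_1\cdot u_{L-1}(x')$ have bounded moments and converge to independent standard Gaussians. So the first two moments of $\langle\psi_1,\psi_1\rangle_x$ tend to $\mu_\star^2$ and $\mu_\star^4$.

Let $W$ be the Gram matrix of the functions $(1-\Pi)\psi_j$. These three estimates show that $W-\mu_\star^2$ has trace norm $o(P)$ in expectation. The matrix $\mathbb E_{\beta,\epsilon}aa^\top=Z^\top h(G_L)\Sigma h(G_L)Z$ has operator norm $\prec1$, and its trace is at least $\tau^2\operatorname{tr}(G_Lh(G_L)^2)$. Hence the mean square of (22) over $x,\beta,\epsilon$ is at least $c_L\mu_\star^2\tau^2\|h\|_\nu^2-o(1)$ in probability. Fatou's lemma and $\|\bar f_h-f_{Th}^{\rm lin}\|\to0$ finish the proof. ∎

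## C Proof of Theorem 2

### C.1 Reduction to an extremal problem

Let $q_r(t)=1/(t+r)$. By Lemma 5 and (21), the first term of (2) tends to $\|T\bar h-q_r\|_I^2$. The second is asymptotically comparable to $K^{-2}\sum_k\|h_k\|_\nu^2$. By convexity this is at least $\|\bar h\|_\nu^2/K$, with equality for a common filter. So, with either $\liminf$ or $\limsup$ in the definition,
$$\Delta_K(r)\asymp\inf_h\Big\{\|Th-q_r\|_I^2+\frac{\|h\|_\nu^2}K\Big\}.$$
The expression in braces is continuous under uniform convergence on $\operatorname{supp}\nu_L$. We may thus restrict $h$ to combinations of ridge filters, or to polynomials. For polynomials, Lemma 4(iii) lets us take $q=Th$ as the variable and replace $\|h\|_\nu$ by $\|q\|_\Gamma$.

The complement of $\overline\Lambda$ is connected. By Runge's theorem, we may let $q$ range over all functions that are analytic near $\overline\Lambda$ and commute with conjugation. It is then optimal to take $q=0$ on the components other than $\Lambda_0$, so
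$$\Delta_K(r)\asymp\inf_q\Big\{\|q-q_r\|_I^2+\frac1K\oint_{\partial\Lambda_0}|q|^2\,|d\zeta|\Big\}. \tag{23}$$

If $-r\notin\overline{\Lambda_0}$, the choice $q=q_r$ gives $O(1/K)$. By Cauchy's formula, the boundary integral is at least a constant times $\|q\|_I^2$. Since $\|q_r\|_I>0$, this gives the matching lower bound.

### C.2 Diagonalization

Now let $-r\in\overline{\Lambda_0}$. The upper half of $\Lambda_0$ is a Jordan domain with four marked boundary points: $t_\pm$ and the two real points of $\partial\Lambda_0$. For a suitable $a>0$, map it conformally onto the rectangle $(0,\pi)\times(0,a)$, sending $I$ to the bottom side and the upper arc to the top side. Compose with $-\cos$ and reflect across $\mathbb R$.

This gives a conformal map $\chi$ from $\Lambda_0$ onto the interior of the ellipse
$$E=\{(w+w^{-1})/2:\ |w|=R\},\qquad R=e^a,$$
with $\chi(I)=[-1,1]$. Both boundaries are analytic, so $\chi$ extends conformally past $\partial\Lambda_0$. The height in the rectangle, divided by $a$, is the harmonic function of the theorem. Since $-r<t_-$,
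$$x_*:=\chi(-r)=-\tfrac12\big(R^\alpha+R^{-\alpha}\big),$$
where $0<\alpha<1$ if $-r\in\Lambda_0$, and $\alpha=1$ if $-r\in\partial\Lambda_0$.

The function $n(t)=(\chi(t)-x_*)/(t+r)$ is analytic and has no zero near $\overline{\Lambda_0}$. Substitute $q=n\cdot(p\circ\chi)$, so that
$$q-q_r=n\cdot\Big(p\circ\chi-\frac1{\chi-x_*}\Big).$$
Under $\chi$, the weight in (21) becomes comparable to $\sqrt{1-x^2}$. So (23) is comparable to
$$\inf_p\Big\{\int_{-1}^1\Big(p(x)-\frac1{x-x_*}\Big)^2\sqrt{1-x^2}\,dx+\frac1K\oint_E|p|^2\,|dx|\Big\}.$$

Expand $p=\sum_jp_jU_j$ in Chebyshev polynomials of the second kind. They are orthogonal for the first integral, and they all have the same norm there. From
$$U_j\Big(\frac{w+w^{-1}}2\Big)=\frac{w^{j+1}-w^{-j-1}}{w-w^{-1}}$$
and Parseval's identity, the second integral is comparable to $\sum_jp_j^2R^{2j}$. Their generating function gives
$$\frac1{x-x_*}=\sum_{j\ge0}p_j^*\,U_j(x),\qquad p_j^*=2(-1)^jR^{-\alpha(j+1)} .$$
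Minimizing $(p_j-p_j^*)^2+p_j^2R^{2j}/K$ separately for each $j$, we obtain
$$\Delta_K(r)\asymp\sum_{j\ge0}\frac{R^{2j(1-\alpha)}}{K+R^{2j}} .$$
Split the sum at $j_K=\lceil\log K/(2\log R)\rceil$. It is comparable to
$$\frac1K\sum_{j\le j_K}R^{2j(1-\alpha)}+\sum_{j>j_K}R^{-2j\alpha}.$$
This is of order $K^{-\alpha}$ for $\alpha<1$, and of order $(\log K)/K$ for $\alpha=1$.

### C.3 The degree

The truncation $p=\sum_{j\le j_K}p_j^*U_j$ attains this order. The corresponding $q$ is analytic on a fixed neighbourhood of $\overline\Lambda$, and is bounded there by $M=e^{O(j_K)}$. The same holds for the choice of $q$ made when $-r\notin\overline{\Lambda_0}$.

The Bernstein–Walsh theorem [24, §6.3] applies to compact sets with connected complement. It gives polynomials of degree $m$ within $CMe^{-c'm}$ of $q$ on $\overline\Lambda$, with $C,c'>0$ depending only on the neighbourhood. By symmetry they can be taken real. An error of $1/K$ requires only $m=O(\log K)$, and $T^{-1}$ preserves the degree. ∎

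## D Proofs of the consequences

**Corollary 1.** By rotation invariance,
$$\mathbb E_{X,\epsilon}f^{(r)}(x)=\langle\beta,x\rangle\,D^{-1}\,\mathbb E\operatorname{tr}G_0(G_0+r)^{-1}.$$
With Theorem 1 and Jensen's inequality, this gives the bias in (6). The test error follows from (1) and (21).

For $c_L\le1$, we have $\kappa_L\to0$ as $\lambda\to0$, so $\lambda_{L-1}\to b$. For $L=1$, this says $r(c)=b=r_\infty$. For $L\ge2$, $r(c)$ is the effective ridge of the first $L-1$ layers at ridge $b$. By Theorem 1 and $1+b=\mu_1^{-2}$, it is strictly increasing in $c$ and tends to $r_\infty$ as $c\to0$.

The bias in (6) is strictly increasing in $r$. The ratio $(r-r_B)/(t+r)$ is strictly increasing in $r$, so $\mathcal R_\infty$ is strictly decreasing in $r$ on $(0,r_B]$. The claims follow. ∎

**Corollary 2.** In all three parts the widths are regular and $\Lambda=\Lambda_0$.

(a) Here $\Phi(0)=-r_\infty$ and $A_1(0)=c$, so Theorem 2 gives the three rates. At $c=1$, a ridge filter has $r-r_\infty=\kappa/\mu_1^2$. For $\kappa\le1$, (19) gives $\|h_\lambda\|_\nu^2\asymp1/\kappa$, so the squared distance is of order $\kappa^2+1/(\kappa K)$. For $\kappa>1$ it is bounded below. The minimum is of order $K^{-2/3}$.

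(b) Let $w_0$ be the left real point of $\Gamma_L$. Since $A_L(0)=c\le1$, we have $w_0\ge0$. The law $\rho_L$ has mean one, so Jensen's inequality gives $1=A_L(w_0)\ge c/(1-w_0)^2$. Thus $w_0\le1-\sqrt c$.

The interval $\Lambda\cap\mathbb R$ contains $I$, and its left endpoint is $\Phi(w_0)$. For $c$ near $1$, $-\Phi(w_0)$ is the effective ridge of the first $L-1$ layers at the positive ridge $b-w_0/\mu_1^2$. By Theorem 1, it is at least the value obtained when their ratios are lowered to $1/2$. As $c\uparrow1$, that value tends to $r(1/2)>r_\infty$. Hence $-r_\infty\in\Lambda$ for all $c\le1$ close enough to $1$.

(c) Start the iteration at $z_0=-r_\infty=-b(2+b)$. Then $w_1=-b$ and $A_1(w_1)=ce<1$, and $z_1=-\lambda_1$ with $\lambda_1=b(1-cd)>0$. Since $\Phi$ is injective and $\Phi(w_2)=-r_\infty$, the position of $-r_\infty$ is decided by comparing
$$A_2(w_2)=c\int\Big(\frac{s+b}{s+\lambda_1}\Big)^2d\nu_1(s)$$
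with $1$. Put $Y=s/(s+\lambda_1)$, with $s\sim\nu_1$. By (13) and (19),
$$\mathbb EY=d,\qquad\mathbb E\,Y(1-Y)=\frac{(1-cd)(d-e)}{1-ce}.$$
Moreover, $\frac{s+b}{s+\lambda_1}=1+\frac{cd}{1-cd}(1-Y)$. So $A_2(w_2)$ is the left side of (7). Because $0<e<d<1$, the three quantities $\frac{1-cd^2}{1-cd}$, $\frac{cd}{1-cd}$ and $\operatorname{Var}Y$ all increase with $c$. Hence $A_2(w_2)$ increases strictly, from $0$ at $c=0$ to a value above $1$ at $c=1$. ∎

**Formula (8).** As $c_L\to\infty$, $A_L>1$ on the convex hull of $\operatorname{supp}\rho_L$, so the widths are regular. The set $\Gamma_L$ is then a single curve, within $O(1)$ of the circle of radius $(c_L\int t^2d\rho_L)^{1/2}$. Since $\Phi(w)=\mu_1^{-2L}w+O(1)$, $\Lambda$ lies between two ellipses with foci $t_\pm$ and parameters $\log R_\pm=\frac12\log c_L+O(1)$. For these ellipses, the harmonic function of Theorem 2 takes the value $\operatorname{arccosh}\big(\frac{1+\gamma+r}{2\sqrt\gamma}\big)/\log R_\pm$ at $-r$. The maximum principle gives (8). ∎

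**Inequality (9).** By (2) and Theorem 2, $B+\liminf V(h)/K\ge c'K^{-\alpha}$ for all $K\ge2$. Since $\liminf V(h)$ is finite, $B>0$. Taking $K=\lfloor(c'/2B)^{1/\alpha}\rfloor$ gives $\liminf V(h)\ge\frac{c'}2K^{1-\alpha}$, which is (9). ∎
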